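\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\dv}{div}

\title[A regularity threshold for spectral clustering]{A sharp regularity threshold for learning the spectral clusters of row-normalized nontrivial eigenfunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the continuum limit of spectral clustering in which the first $k$ nontrivial eigenfunctions of the normalized Laplacian are projected to the unit sphere and then clustered. The case $k=1$ is bisection by the sign of the Fiedler function. For every $k$ and every dimension $d\ge3$ we construct a positive density on a box, H\"older continuous of every order below $1/2$, whose first $k$ nontrivial eigenfunctions all vanish on an open set. The probability of this set can be as close to one, and the relative spectral gap as large, as we wish. Up to a prescribed small error, every partition of the box is the spectral clustering of smooth densities arbitrarily close to this one. It follows that over suitable $C^{0,\alpha}$-bounded classes of smooth densities with a spectral gap, $\alpha<1/2$, no estimator does appreciably better than guessing, at any sample size. The exponent is sharp: for $\alpha\ge1/2$, a recent unique continuation theorem implies that the minimax excess clustering cost tends to zero.
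\end{abstract}

\maketitle

\section{Introduction}

Spectral clustering maps the data to a Euclidean space by a few eigenvectors of a graph Laplacian and then groups the images. Often only the direction of each image is kept. Spectral bisection uses the sign of the first nontrivial eigenvector \cite{Fie,SM}, and the normalization of Ng, Jordan and Weiss \cite{NJW} projects the images to the unit sphere.

Garc\'ia Trillos and Slep\v{c}ev \cite{GTS} proved that the eigenvectors built from a random sample converge to eigenfunctions of a weighted Neumann problem, for any continuous density $\rho$ bounded away from zero and infinity. They also proved that the clusters converge. Only one of their consistency statements needs more than continuity. For the row-normalized algorithm, \cite[Theorem 1.5(4)]{GTS} assumes $\rho\in C^1$, to ensure that the limiting embedding does not vanish on a set of positive measure.

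The convergence of eigenvectors has since been made quantitative and extended in many directions \cite{GGHS,CGT,AV,Div}, and minimax rates for eigenpairs are known \cite{GLV}. The directions of the embedded points have been studied for well-separated mixtures \cite{SWY,GHH}. An error bound for eigenfunctions, however, says nothing about the direction of the embedding where the embedding is small.

Here we determine how far the $C^1$ hypothesis can be relaxed, and what happens beyond that point. In dimension $d\ge3$ the threshold is the H\"older exponent $1/2$. Below it, a spectral gap still makes the eigenspace stable, but the clusters can be essentially arbitrary.

\subsection{Description of spectral clustering in the continuum setting}\label{ss:desc}

Let $D\subset\R^d$ be a bounded, connected, open set with Lipschitz boundary. A \emph{density} is a positive continuous function $\rho$ on $\overline D$ with integral one, and $d\nu=\rho\,dx$. The limit of the normalized graph Laplacians is the eigenvalue problem
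\begin{equation}\label{eq:eig}
\int_D\gamma\,\nabla u\cdot\nabla\varphi=\tau\int_D\gamma\,u\varphi\quad\text{for all }\varphi\in H^1(D),\qquad \gamma=\rho^2 .
\end{equation}
Multiplying $\gamma$ by a constant does not change it. We number the eigenvalues $0=\tau_0<\tau_1\le\tau_2\le\cdots$.

Fix integers $k\ge1$ and $2\le q\le k+1$, and suppose that $\tau_k<\tau_{k+1}$. Let $E$ be the span of the eigenfunctions for $\tau_1,\dots,\tau_k$, and let $U=(u_1,\dots,u_k)$ be a basis of $E$, orthonormal in $L^2(\gamma)$. If $U\ne0$ almost everywhere, the \emph{normalized embedding} is
\[
\Phi_\rho=U/|U|:D\to\mathbb S^{k-1}.
\]
It is unique up to an orthogonal map. The symmetric normalized Laplacian has eigenfunctions $\sqrt\rho\,u$ and gives the same $\Phi_\rho$. The \emph{cost} of a Borel partition $G=(G_1,\dots,G_q)$ of $D$ is
\begin{equation}\label{eq:cost}
\cE_\rho(G)=\sum_{i=1}^q\min_{z_i\in\R^k}\int_{G_i}|\Phi_\rho-z_i|^2\,d\nu\in[0,1].
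\end{equation}
A \emph{spectral clustering} of $\rho$ is a minimizer of $\cE_\rho$, that is, the preimage of an optimal $q$-means clustering of $(\Phi_\rho)_\sharp\nu$. We compare partitions by the misclassified mass
\[
d_\nu(G,A)=1-\max_{\pi}\sum_i\nu(G_i\cap A_{\pi(i)}),
\]
where $\pi$ runs over permutations. This is never more than $1-1/q$, the error of a random guess.

For $k=1$, $q=2$ we obtain spectral bisection. For $q=k$ we obtain the limit of Algorithm 2 of \cite{GTS}, which is stated with the smallest nonzero eigenvalues. The trivial eigenfunction is omitted throughout, and this matters. If it is kept, as in \cite{NJW} and in the continuum description in \cite[Section 1.4]{GTS}, then $U$ never vanishes and the $C^1$ hypothesis can simply be dropped. The question of regularity arises only for the nontrivial eigenfunctions.

\subsection{Main results}

We write $t$ for the last coordinate of $\R^d$. The first result says that the whole embedding can vanish on almost all of the data.

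\begin{theorem}[Vanishing of the embedding]\label{th:dead}
Let $d\ge3$, $k\ge1$, $\kappa\in(0,1)$ and $\Gamma>1$. There are a box $D=(0,\pi)^{d-1}\times(0,\ell)$, a subset $Z=D\cap\{t>T\}$, and a density $\rho_*$ belonging to $C^{0,\alpha}(\overline D)$ for every $\alpha<1/2$, such that
\[
\tau_{k+1}>\Gamma\tau_k,\qquad \nu_*(Z)>1-\kappa,\qquad u_1=\dots=u_k=0\ \text{ on }Z .
\]
\end{theorem}

Thus $\rho_*$ has no continuum spectral clustering. Nor can one be defined by approximation.

\begin{theorem}[Every partition occurs]\label{th:any}
Let $2\le q\le k+1$. In Theorem \ref{th:dead}, $D$ and $\rho_*$ can be chosen so that the following statements hold.
\begin{enumerate}
\item For every Borel map $\Psi:Z\to\mathbb S^{k-1}$ there are densities $\rho_j\in C^\infty(\overline D)$ with $\tau_{k+1}>\Gamma\tau_k$, converging to $\rho_*$ in $C^{0,\alpha}(\overline D)$ for every $\alpha<1/2$, such that, for suitable bases, $\Phi_{\rho_j}\to\Psi$ in measure on $Z$.
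\item For every Borel partition $A=(A_1,\dots,A_q)$ of $D$ there is such a sequence for which every spectral clustering $G$ of every $\rho_j$ satisfies $d_{\nu_*}(G,A)\le\kappa$.
\end{enumerate}
\end{theorem}

For $\alpha\in(0,1]$ and $M,\Gamma>1$, let $\cP=\cP(D,\alpha,M,\Gamma)$ be the set of densities $\rho\in C^\infty(\overline D)$ such that
\[
\rho\ge1/M,\qquad \|\rho\|_{C^{0,\alpha}(\overline D)}\le M,\qquad\tau_{k+1}\ge\Gamma\tau_k .
\]
Each of them satisfies all the assumptions on the density in \cite{GTS}. An \emph{estimator} $\widehat G_n$ is any measurable rule that assigns a partition of $D$ into $q$ sets to $n$ independent samples from $\nu$.

\begin{theorem}[The threshold]\label{th:minimax}
Let $k\ge1$, $2\le q\le k+1$ and $\Gamma>1$.
\begin{enumerate}
\item Suppose that $d\ge3$ and $\alpha<1/2$, and let $\kappa\in(0,1)$. There are a box $D$ and a constant $M$ with the following property. For every $n$ and every estimator there is $\rho\in\cP$ with $\min\cE_\rho\le\kappa$ and
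\[
\mathbb E\,\cE_\rho(\widehat G_n)\ge1-\kappa,\qquad
\mathbb E\inf_G d_\nu(\widehat G_n,G)\ge1-\frac1q-\kappa,
\]
where the infimum is over the spectral clusterings of $\rho$.
\item Suppose that $d\ge3$ and $\alpha\ge1/2$, or that $d=2$ and $\alpha>0$. For every $D$ and $M$ there are estimators such that
\[
\lim_{n\to\infty}\ \sup_{\rho\in\cP}\ \mathbb E\big[\cE_\rho(\widehat G_n)-\min\cE_\rho\big]=0 .
\]
\end{enumerate}
\end{theorem}

\subsection{Discussion}

The lower bound applies to every algorithm, and so to every choice of graph, kernel and bandwidth. It is not caused by a small spectral gap or by an ambiguous $q$-means problem. For the densities used in its proof, nearly all of the embedded measure lies close to $q$ well-separated points, in nearly equal parts.

The underlying issue is unique continuation. For matrix coefficients it holds in the Lipschitz class \cite{GL} and fails in the H\"older classes when $d\ge3$, by the examples of Pli\'s, Miller and Mandache \cite{Pli,Mil,Man}. Filonov \cite{Fil} constructed a compactly supported eigenfunction, again with matrix coefficients. The coefficient in \eqref{eq:eig} is scalar. In that case Jeznach \cite{Jez} proved strong unique continuation for $\alpha>2/3$, and the preprint \cite{Half} reaches $\alpha=1/2$. Statement (2) of Theorem \ref{th:minimax} is a short consequence of \cite{Half} and of the planar result \cite{Ale}. The same results show that $C^1$ may be replaced by $C^{0,1/2}$ in \cite[Theorem 1.5(4)]{GTS}, since the proof there uses the hypothesis only to obtain Proposition \ref{pr:null} below.

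Our contribution is Theorems \ref{th:dead} and \ref{th:any} and the lower bound. These need more than one solution that violates unique continuation. The same scalar coefficient must extinguish $k$ functions on the same set, these functions must make up the entire bottom of the nonzero spectrum, and their responses to perturbations must be controlled independently. Proposition \ref{pr:kill} does contain a scalar counterexample to unique continuation, but we use it as a tool and claim no priority for that fact. What we need is that it accepts an open set of Cauchy data, uniformly as $\tau\to0$.

In our examples the length of the box and the constant $M$ are large and depend on $k$, $\kappa$ and $\Gamma$ (and $M$ on $\alpha$). We do not determine which labels the graph algorithm assigns in $Z$ when the sample comes from $\rho_*$ itself.

\subsection{Outline of the approach}

We place $k+1$ thin, heavy, perforated plates across a long tube. They produce exactly $k$ small nonzero eigenvalues and carry almost no probability. The plates are added one at a time. Each new plate creates one new eigenfunction, and with the right weight this function is close, behind the plate, to a single decaying Fourier mode. A small change of $\gamma$ steers it exactly onto that mode, and a cascade of increasing frequencies then brings it to zero within a finite distance. The earlier eigenfunctions already vanish there, so they are not affected. This triangular structure is also what allows us to perturb the $k$ functions independently.

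Several ideas are borrowed. Cascades of alternating modes go back to \cite{Pli,Mil}. Solving an underdetermined linear equation by a differential operator is an idea of Gromov \cite{Gro}. Control on shrinking time intervals comes from \cite{LR}, and is combined with quadratic errors in \cite{ACU}. Modelling low eigenvalues by a finite network is in the spirit of \cite{CdV}, and the duality in Section \ref{s:any} is the usual one for Runge approximation \cite{Lax}.

Section \ref{s:pre} contains preliminaries. Section \ref{s:kill} treats one solution, and Section \ref{s:dead} proves Theorem \ref{th:dead}. Theorems \ref{th:any} and \ref{th:minimax} are proved in Sections \ref{s:any} and \ref{s:minimax}.

\section{Preliminaries}\label{s:pre}

\subsection{Perturbation of the eigenspace}

\begin{lemma}\label{le:pert}
Let $\gamma$ be positive and continuous on $\overline D$, with $\tau_k<\tau_{k+1}$. Let $V=(v_1,\dots,v_k)$ be an orthonormal basis of $E$ consisting of eigenfunctions, with eigenvalues $\lambda_1,\dots,\lambda_k$.
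\begin{enumerate}
\item If $\gamma_j\to\gamma$ uniformly, the eigenvalues converge, and the spaces $E(\gamma_j)$ have orthonormal bases converging to $V$ in $H^1$.
\item For $h\in C_c^\infty(D)$ and small $s$, the space $E(\gamma+sh)$ has an orthonormal basis $U_s=(I+O(s))(V+sw+O(s^2))$. Here the first factor is a matrix, the last error is in $H^1$, and $w=w(h)$ is linear in $h$. For all $\varphi\in H^1(D)$ orthogonal to $E$ in $L^2(\gamma)$,
\begin{equation}\label{eq:first}
\int\gamma(\nabla w_i\cdot\nabla\varphi-\lambda_iw_i\varphi)=-\int h(\nabla v_i\cdot\nabla\varphi-\lambda_iv_i\varphi).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Define $K_\gamma$ on $H^1(D)$ by $\int\gamma(\nabla K_\gamma f\cdot\nabla\varphi+\varphi K_\gamma f)=\int\gamma f\varphi$. It is compact, has eigenvalues $(1+\tau_i)^{-1}$, and depends analytically on $\gamma\in C(\overline D)$ in operator norm. So does its Riesz projection onto $E$. Applying this projection to $V$ and orthonormalizing gives (1) and the expansion in (2).

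The projections $v_i^s$ of $v_i$ satisfy
\[
\int(\gamma+sh)\nabla v_i^s\cdot\nabla\varphi=\sum_jm_{ij}(s)\int(\gamma+sh)v_j^s\varphi
\]
for an analytic matrix $m(s)$ with $m(0)=\operatorname{diag}(\lambda_i)$. Differentiating at $s=0$ gives \eqref{eq:first}, because the terms containing $m'(0)$ vanish when $\varphi\perp E$.
\end{proof}

The optimal centers in \eqref{eq:cost} lie in the unit ball. Hence, if $\cE$ and $\cE'$ are the costs formed from two sphere-valued maps $\Phi,\Phi'$ and two densities $\rho,\rho'$,
\begin{equation}\label{eq:stab}
\sup_G|\cE(G)-\cE'(G)|\le2\int|\Phi-\Phi'|\,d\nu+4\|\rho-\rho'\|_{L^1}.
\end{equation}

\subsection{Zero sets}

A function $u$ \emph{vanishes to infinite order} at a point if $\int_{B_r}u^2=O(r^m)$ for every $m$, the balls being centered at that point. An $H^1_{\rm loc}$ solution on a connected open set that vanishes to infinite order at a point is identically zero in each of these cases:
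\begin{itemize}
\item $\dv(\gamma\nabla u)+\tau\gamma u=0$, with $\gamma$ positive and locally Lipschitz \cite{GL};
\item the same equation in the plane, with $\gamma$ bounded above and below by positive constants \cite{Ale};
\item $\dv(\gamma\nabla u)=0$ in any dimension, with $\gamma$ scalar, positive and locally $C^{0,1/2}$ \cite[Theorem 1.2]{Half}.
\end{itemize}
The examples and the lower bound use only the first case.

\begin{proposition}\label{pr:null}
If $\rho\in C^{0,1/2}_{\rm loc}(D)$, or if $d=2$, every eigenfunction of \eqref{eq:eig} is nonzero almost everywhere.
\end{proposition}

\begin{proof}
We follow \cite{FG}. At a point of density of $\{u=0\}$, the H\"older, Sobolev--Poincar\'e and Caccioppoli inequalities give
\[
\int_{B_r}u^2\le o(1)\,r^2\int_{B_r}|\nabla u|^2\le o(1)\int_{B_{2r}}u^2\qquad(r\to0).
\]
So $u$ vanishes to infinite order there. This is impossible if $d=2$ or if $\rho$ is locally Lipschitz. In the remaining case apply \cite{Half} to $e^{\sqrt\tau s}u$, which solves the conductivity equation in $D\times\R$, with $s$ the new variable.
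\end{proof}

\section{Extinguishing one solution}\label{s:kill}

In this section and the next we work in $\R^3$, with coordinates $(x,y,t)$, and consider
\begin{equation}\label{eq:pde}
\dv(\gamma\nabla u)+\tau\gamma u=0 .
\end{equation}
All functions in this section are real, periodic in $x$ and $y$, and even in each of these variables. We write $\hat f(\omega)$ for the Fourier coefficients in $(x,y)$, $\bar f=\hat f(0)$ for the mean, and
\[
\|f\|_r=\sum_\omega|\hat f(\omega)|e^{r|\omega|},\qquad
[f]_r=\sum_\omega\big((1+|\omega|)|\hat f(\omega)|+|\partial_t\hat f(\omega)|\big)e^{r|\omega|}.
\]
These are functions of $t$, and $\|\cdot\|_r$ is an algebra norm for $r\ge0$.

In Lemmas \ref{le:ck}--\ref{le:steer} we fix an integer $N\ge1$ and assume
\begin{equation}\label{eq:par}
\omega=(\xi,\eta)\in N^{-1}\Z\times\beta\Z,\qquad\beta\ge\frac1{2N},\qquad0<\tau\le\frac1{16N^2}.
\end{equation}
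Constants depend only on $N$. In particular they do not depend on $\tau$. The reference solution, for $\gamma=1$, is
\[
u^\circ=e^{-\mu t}\cos x,\qquad\mu^2=1-\tau,
\]
and both signs of $\mu$ are allowed.

\subsection{Steering onto a Fourier mode}

\begin{lemma}\label{le:ck}
Let $I=[a,b]$ have length at most one, let $r\ge1$, and suppose that $\|\nabla\gamma/\gamma\|_r\le1$ on $I$. The equation $\gamma^{-1}\dv(\gamma\nabla\phi)+\tau\phi=f$, with given Cauchy data at $t=a$, has a solution satisfying
\[
[\phi]_{r-(t-a)}(t)\le C\Big([\phi]_r(a)+\sup_I\|f\|_r\Big),
\]
provided the right side is finite.
\end{lemma}

\begin{proof}
The equation reads $\hat\phi''=|\omega|^2\hat\phi+\hat F$, where $F=f-\tau\phi-\gamma^{-1}\nabla\gamma\cdot\nabla\phi$. For $0\le s\le r$ we have $\|F\|_s\le\|f\|_s+C[\phi]_s$. The quantity $m=(1+|\omega|)|\hat\phi|+|\hat\phi'|$ satisfies $m'\le(1+|\omega|)m+|\hat F|$. Multiply by $e^{(r-(t-a))|\omega|}$, integrate, sum over $\omega$, and apply Gronwall's inequality. The same estimate makes the Picard iteration converge.
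\end{proof}

The linearization of \eqref{eq:pde} at $(u^\circ,1)$ can be solved without enlarging supports in $t$.

\begin{lemma}\label{le:lin}
Let $I\subset(0,2)$ be an open interval. Let $f$ be smooth and compactly supported in $t\in I$, with $\bar f=F'+\tau G$ for some $F,G\in C_c^\infty(I)$. There are smooth $\psi,g$, compactly supported in $t\in I$, such that
\[
(\Delta+\tau)\psi+\nabla u^\circ\cdot\nabla g=f .
\]
The Fourier coefficients of $e^{\mu t}\psi$ and $g$ at $\omega$ are sums of boundedly many terms. Each term is a number of size at most $C(1+|\omega|)^2$ times a derivative of order at most three of $e^{\mu t}\hat f(\omega')$, with $\omega'\ne0$ and $|\omega-\omega'|\le2$, or, when $|\omega|\le2$, of $e^{\mu t}F$ or $e^{\mu t}G$.
\end{lemma}

\begin{proof}
Fix $\eta$ and put $c_\xi=\cos\xi x\cos\eta y$, so that $c_{-\xi}=c_\xi$. Write $\partial=\partial_t$ and
\[
W=\mu\cos x\,\partial+\sin x\,\partial_x,\qquad P=e^{\mu t}(\Delta+\tau)e^{-\mu t},\qquad\mathcal M(\psi,g)=P\psi-Wg .
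\]
The equation is $\mathcal M(e^{\mu t}\psi,g)=e^{\mu t}f$. For $b=b(t)$ we have $P(bc_\xi)=(P_\xi b)c_\xi$ with $P_\xi=(\partial-\mu)^2+\tau-\xi^2-\eta^2$, and
\[
W(bc_\xi)=\tfrac12(\mu\partial+\xi)b\;c_{\xi+1}+\tfrac12(\mu\partial-\xi)b\;c_{\xi-1}.
\]
Since $P_\xi-P_{\xi-2}=-4(\xi-1)$, it follows that
\begin{equation}\label{eq:alg}
\mathcal M\big(W(bc_{\xi-1}),\,(P_{\xi-2}b)c_{\xi-1}\big)=-2(\xi-1)\,(\mu\partial+\xi-1)b\;c_\xi .
\end{equation}
Let $\xi\ge0$. Using \eqref{eq:alg} for $-\xi$, we can produce the right side $(\mu\partial-\xi-1)b\,c_\xi$. If $\xi\ne1$, we can also produce $(\mu\partial+\xi-1)b\,c_\xi$. There are three cases.

If $\xi\notin\{0,1\}$, the difference of these two expressions is $2\xi\,bc_\xi$.

If $\xi=1$, we have $(\mu\partial-2)b\,c_1$ and also $\mathcal M(0,-bc_0)=\mu b'c_1$. Their difference gives $2bc_1$.

If $\xi=0$, we have $(\mu\partial-1)b\,c_0$ and also $\mathcal M(bc_0,0)=(P_0b)c_0$. Dividing the polynomial $P_0$ by $\mu\partial-1$ leaves the remainder $\tau/\mu^2-\eta^2$, so we obtain $(\tau/\mu^2-\eta^2)bc_0$. For $\eta\ne0$ this factor has modulus at least $1/(8N^2)$, by \eqref{eq:par}. For $\eta=0$ we obtain $\tau b$, and then $\mu(\partial-\mu)b=(\mu\partial-1)b+\tau b$. These two cover $e^{\mu t}\bar f=(\partial-\mu)(e^{\mu t}F)+\tau e^{\mu t}G$.

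We have divided only by numbers bounded away from zero in terms of $N$. Summing over the modes of $f$ proves the lemma.
\end{proof}

\begin{lemma}\label{le:steer}
There is $e_*>0$ with the following property. Suppose that $\gamma_0=\gamma_0(x,y)$ and Cauchy data for $u$ at $t=0$ satisfy
\[
e:=\|\gamma_0-1\|_6+[u-u^\circ]_5(0)+\tau^{-1}\big|\overline{\gamma_0u_t}(0)\big|\le e_* .
\]
Then there are a Lipschitz function $\gamma$ and a $C^1$ solution $u$ of \eqref{eq:pde} on $0\le t\le2$ with these data, such that $\gamma=\gamma_0$ near $t=0$ and
\[
\|\gamma-1\|_{W^{1,\infty}}+\|u-u^\circ\|_{C^1}\le Ce .
\]
At $t=2$ we have $\gamma=1$, and $u$ has the same Cauchy data as $u^\circ$.
\end{lemma}

\begin{proof}
Write $\phi=u-u^\circ$. For $j\ge1$ let $t_j=2-2^{1-j}$, $r_j=1+6\cdot2^{-j}$ and
\[
e_j=[\phi]_{r_j}(t_j)+\tau^{-1}|\bar\phi_t(t_j)| .
\]

\textbf{Step 1.} On $[0,1]$ let $\gamma=1+\chi(t)(\gamma_0-1)$, where the smooth cutoff $\chi$ equals one near $0$ and zero near $1$. Lemma \ref{le:ck} with $f=-\gamma^{-1}\nabla\gamma\cdot\nabla u^\circ$ gives $[\phi]_4\le Ce$. Averaging \eqref{eq:pde} gives $(\overline{\gamma u_t})'=-\tau\overline{\gamma u}$, and $\overline{\gamma u}=O(e)$ because $u^\circ$ has mean zero. Hence $e_1\le Ce$.

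\textbf{Step 2.} Suppose that $u$ has been constructed up to $t_j$, with $\gamma=1$ there. The interval $I=[t_j,t_{j+1}]$ has length $h=2^{-j}$, and $r_{j+1}=r_j-3h$. Let $\phi^0$ solve $(\Delta+\tau)\phi^0=0$ with the data of $\phi$ at $t_j$. On $I$ we have $[\phi^0]_{r_j-h}\le Ce_j$. Since $\bar\phi^0_{tt}=-\tau\bar\phi^0$, we also have $|\bar\phi^0_t|\le C\tau e_j$.

Rescale $\chi$ to $I$ and put $f=(\Delta+\tau)(\chi\phi^0)=\chi''\phi^0+2\chi'\phi^0_t$. Then $\bar f=F'+\tau G$ with $F=\chi'\bar\phi^0$ and $G=\chi'\bar\phi_t^0/\tau$. Apply Lemma \ref{le:lin} to $-f$ and set $\phi^1=\chi\phi^0+\psi$. Then
\begin{equation}\label{eq:linsol}
(\Delta+\tau)\phi^1+\nabla u^\circ\cdot\nabla g=0 .
\end{equation}
The function $g$ vanishes near both ends of $I$. The function $\phi^1$ has the data of $\phi$ at $t_j$ and vanishes near $t_{j+1}$.

Each time derivative of $\hat\phi^0$ costs at most a factor $1+|\omega|$, and $(1+|\omega|)^me^{-h|\omega|}\le C_mh^{-m}$. Therefore $g$, $\phi^1$ and their gradients have $\|\cdot\|_{r_j-2h}$ norms at most $Ch^{-p}e_j$, where $p$ is an absolute constant.

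\textbf{Step 3.} Assume that $Ch^{-p}e_j$ is small, set $\gamma=1+g$ on $I$, and look for $u=u^\circ+\phi^1+\zeta$, where $\zeta$ has zero data at $t_j$. By \eqref{eq:linsol}, equation \eqref{eq:pde} becomes
\[
\dv(\gamma\nabla\zeta)+\tau\gamma\zeta=-\dv(g\nabla\phi^1)-\tau g\phi^1=-\nabla g\cdot(\nabla\phi^1-g\nabla u^\circ).
\]
Lemma \ref{le:ck} and the last expression give $[\zeta]_{r_{j+1}}\le Ch^{-2p}e_j^2$ on $I$. Integrating the first equality gives
\[
\bar\zeta_t(t_{j+1})=-\tau\int_I\overline{\gamma\zeta+g\phi^1}\,dt=O(\tau h^{-2p}e_j^2).
\]

Thus there is a constant $B\ge2$ such that, whenever $B^je_j\le1$, the step can be carried out, $e_{j+1}\le B^je_j^2$, and the $C^1$ norms of $g$ and $\phi$ on $I$ are at most $B^je_j$. The numbers $y_j=B^{j+1}e_j$ satisfy $y_{j+1}\le y_j^2$, and $y_1\le Ce\le1/2$ if $e_*$ is small. So all steps can be carried out, and $y_j\to0$. Hence $g$, $\phi$ and their gradients tend to zero as $t\to2$.
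\end{proof}

\subsection{The cascade}

A \emph{pure mode} of frequency $K$ in $x$ is a function $Ae^{-\sqrt{K^2-\tau}\,t}\cos Kx$ with $A\ne0$. Its \emph{amplitude} at time $t$ is its maximum over $x$. Pure modes in $y$ are defined in the same way.

\begin{lemma}\label{le:step}
There are absolute constants $\delta_0\in(0,1/2)$ and $C$ with the following property. Let $0<\tau\le1/16$, and let $K<K'$ be positive integers with $\delta=K'/K-1\le\delta_0$. On a time interval of length at most $C\log(1/\delta)/(\delta K)$ there is a $C^1$ solution of \eqref{eq:pde}, with $u$ and $\gamma$ $2\pi$-periodic in $x$ and $y$, such that:
\begin{enumerate}
\item $u$ starts with the Cauchy data of a pure mode of frequency $K$ in $x$ and amplitude one;
\item $u$ ends with the Cauchy data of a pure mode of frequency $K'$ in $y$ and amplitude at most $1/2$;
\item $\gamma=1$ at both ends, $|\gamma-1|+K^{-1}|\nabla\gamma|\le C\delta$, and $|u|+K^{-1}|\nabla u|\le C$.
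\end{enumerate}
\end{lemma}

\begin{proof}
Rescale by $K$, so that the frequencies are $1$ and $\beta=1+\delta$ and $\tau$ is replaced by $\tau/K^2$. Put $\Lambda=(1+2\delta)^2$, $a=(\Lambda-1)/(3-\Lambda)=O(\delta)$, and
\[
f=\cos x+a\cos^3x,\qquad\gamma_0=(1+3a\cos^2x)^{-(9-\Lambda)/6}.
\]
Since $\Lambda(1+a)=1+3a$,
\[
f''+\Lambda f=(9-\Lambda)\,a\cos x\sin^2x=-\gamma_0'f'/\gamma_0 .
\]
Thus $(\gamma_0f')'+\Lambda\gamma_0f=0$, and in particular $\overline{\gamma_0f}=0$. It follows that
\[
u=e^{-\mu_1t}f(x)+\delta e^{-\mu_2t}\cos\beta y,\qquad\mu_1=\sqrt{\Lambda-\tau},\quad\mu_2=\sqrt{\beta^2-\tau},
\]
solves \eqref{eq:pde} with $\gamma=\gamma_0$, and that $\overline{\gamma_0u_t}=0$. Moreover $\mu_1-\mu_2\ge\sqrt\Lambda-\beta=\delta$. We use this solution for $0\le t\le t'=2\delta^{-1}\log(1/\delta)$.

At $t=0$, Lemma \ref{le:steer} applies with $N=1$, $e=O(\delta)$ and time reversed. It joins $u$ to $e^{-\sqrt{1-\tau}\,t}\cos x$ at $t=-2$, where the amplitude is at least one.

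At $t=t'$, the first term of $u$ is $O(\delta)$ relative to the second. Divide by $\delta e^{-\mu_2t'}$, exchange $x$ and $y$, and rescale by $\beta$. Lemma \ref{le:steer} applies again, with the lattice $\Z\times\beta^{-1}\Z$. It joins $u$ to $\delta e^{-\mu_2t}\cos\beta y$, whose amplitude is at most $\delta$. Normalizing the initial amplitude and undoing the scaling gives the result.
\end{proof}

\begin{proposition}\label{pr:kill}
There are an integer $N\ge6$, a number $\epsilon\in(0,1/16)$ and constants $C_\alpha$, $\alpha<1/2$, with the following property. Let $0<\tau\le\epsilon$, and suppose that $2\pi$-periodic Cauchy data at $t=0$ satisfy
\begin{equation}\label{eq:data}
\|u-\cos Nx\|_1+\|u_t+N\cos Nx\|_1+\tau^{-1}|\bar u_t|<\epsilon .
\end{equation}
Then there are $t^*\in(0,1)$, a coefficient $\gamma$, and a $C^1$ solution $u$ of \eqref{eq:pde} on $0\le t\le1$ with these data, both $2\pi$-periodic, such that:
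\begin{enumerate}
\item $u=0$ for $t\ge t^*$, and $\gamma=1$ near $t=0$ and for $t\ge t^*$;
\item $1/2\le\gamma\le2$, $\|\gamma\|_{C^{0,\alpha}}\le C_\alpha$ for all $\alpha<1/2$, and $\gamma$ is locally Lipschitz in $\{t<t^*\}$;
\item on some open interval of times, $\gamma=1$ and $u$ is a pure mode of frequency $N$ in $x$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $K_j=\lceil j^2\log^3j\rceil$, so that $\delta_j=K_{j+1}/K_j-1\sim2/j$. The time needed in Lemma \ref{le:step} to pass from $K_j$ to $K_{j+1}$ is $O(1/(j\log^2j))$, which is summable. Choose $j_0$ so large that $N=K_{j_0}\ge6$ and that the steps with $j\ge j_0$ are admissible, have $|\gamma-1|\le1/2$, and take total time less than $1/2$.

Rescale by $N$ and apply Lemma \ref{le:steer} with $\gamma_0=1$ and $\beta=1/N$. Its hypothesis holds, and $|\gamma-1|\le1/2$, if $\epsilon$ is small in terms of $N$. At time $2/N$ the solution is a pure mode, and we let it run with $\gamma=1$ until time $3/N$. Then apply Lemma \ref{le:step} for $j=j_0,j_0+1,\dots$, exchanging $x$ and $y$ each time. The steps accumulate at some $t^*<1$.

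During step $j$ we have $|u|+|\nabla u|\le CK_j2^{j_0-j}$, which tends to zero. So $u=0$, $\gamma=1$ continues the solution past $t^*$. The $C^{0,\alpha}$ seminorm of $\gamma$ during step $j$ is at most $C\delta_jK_j^\alpha$, which is bounded in $j$ when $\alpha<1/2$. Since $\gamma=1$ at the ends of each step, the global H\"older bound follows.
\end{proof}

\section{Vanishing of the first $k$ eigenfunctions}\label{s:dead}

Fix $N$ and $\epsilon$ from Proposition \ref{pr:kill}, and let $Q=(0,\pi)^2$. We identify functions on $Q$ with their even, $2\pi$-periodic extensions. Solutions with Neumann conditions on $\partial Q$ then correspond to periodic solutions.

\subsection{A sieve selects one mode}

Let $S$ be $\overline Q$ with the open discs of radius $1/N$ centered at the points $((2i+1)\pi/N,\,j\pi/N)$, $i,j\in\Z$, removed. It is the closure of a connected Lipschitz domain, and $\cos Nx\le-1/2$ on the holes. We call $S\times\{s\}$ a \emph{sieve}. Since $S$ is Lipschitz, functions vanishing near a sieve are dense among the $H^1$ functions with zero trace on it. Either class may therefore be used to test an equation that holds off the sieve.

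\begin{lemma}\label{le:sieve}
There are $L>t_\circ\ge4$ with the following property. Let $w\in H^1(Q\times(-L,L))$ be nonnegative and not identically zero. Suppose that it vanishes on $S\times\{0\}$ and is harmonic elsewhere, with Neumann conditions on the sides and at $t=L$. Then $m=\bar w(0)>0$, $\bar w(t)=m$ for $t>0$, and there is $A\ne0$ such that, at $t=t_\circ$,
\[
\|A^{-1}(w-m)-\cos Nx\|_1+\|A^{-1}w_t+N\cos Nx\|_1<\epsilon .
\]
\end{lemma}

\begin{proof}
Constants here do not depend on $L$ or $t_\circ$. The complement of the sieve is connected, so $w>0$ there, and $m>0$. Let $b=\bar w(-L)$. The mean is affine on $[-L,0]$, so $\bar w(-1)\ge b/L$. Harnack's inequality, applied between the section $t=-1$ and the middle of a hole, gives $m\ge cb/L$.

The sieve is invariant under translation by $(2\pi/N)\Z\times(\pi/N)\Z$. Let $w^\perp$ be $w$ minus its average over these translations. It vanishes on the sieve and is harmonic elsewhere. Its Fourier coefficients are zero on $N\Z\times2N\Z$ and equal to those of $w$ otherwise.

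Let $z$ be harmonic in the whole cylinder, equal to $w^\perp$ at $t=-L$, with Neumann conditions elsewhere. Its data have mean zero, and their Fourier coefficients are at most $b$ in modulus because $w\ge0$. So $|z|\le Cbe^{-L}$ at $t=0$. The maximum principle for $w^\perp-z$ then gives $|w^\perp|\le Cbe^{-L}\le CLe^{-L}m$ at $t=0$.

At $t=0$ the function $w$ is nonnegative and supported in the holes. Its Fourier coefficients there consequently satisfy
\begin{gather*}
|\hat w(\omega)|\le m\ \text{ for all }\omega,\qquad|\hat w(\pm N,0)|\ge m/2,\\
|\hat w(\omega)|\le CLe^{-L}m\ \text{ for }0<|\omega|\le N,\ \omega\ne(\pm N,0).
\end{gather*}
For $t>0$ they are multiplied by $\cosh(|\omega|(L-t))/\cosh(|\omega|L)$. Take $A=2\hat w(N,0)e^{-Nt_\circ}$. The modes with $|\omega|>N$ contribute at most
\[
C\sum_{|\omega|>N}(1+|\omega|)e^{|\omega|}e^{-(|\omega|-N)t_\circ}
\]
to the error, and this is less than $\epsilon/2$ for large $t_\circ$. With $t_\circ$ fixed, the contribution of the other modes tends to zero as $L\to\infty$, uniformly in $w$.
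\end{proof}

\subsection{Heavy plates}

Set $s_0=1$, $T_i=s_i+t_\circ+1$ and $s_{i+1}=T_i+L$. For large $R$ consider the plates $\Sigma_i=S\times[s_i-R^{-2},s_i]$. Choose smooth functions $p_i$ with $0\le p_i\le R^3/|S|$, equal to $R^3/|S|$ on $\Sigma_i$, supported within distance $1/R$ of $\Sigma_i$, and with $|\operatorname{supp}p_i\setminus\Sigma_i|\le R^{-6}$. Then
\begin{equation}\label{eq:mass}
\int_{\Sigma_i}p_i=R,\qquad\int\sqrt{p_i}\le CR^{-1/2}.
\end{equation}
So a plate is heavy for $\gamma$ but light for $\rho=\sqrt\gamma$. We use weights of the form
\begin{equation}\label{eq:weight}
\gamma=\gamma^\circ+\sum_{i=0}^j\theta_ip_i,\qquad\tfrac12\le\gamma^\circ\le2,
\end{equation}
where the numbers $\theta_i>0$ do not depend on $R$. Let $\langle v\rangle_i$ be the average of $v$ over $\Sigma_i$.

\begin{lemma}\label{le:plates}
Fix a box $B=Q\times(0,b)$ with $b>s_j+1$. For the weights \eqref{eq:weight} and large $R$ the following statements hold, with constants independent of $R$ and $\gamma^\circ$.
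\begin{enumerate}
\item The Neumann eigenvalues on $B$ satisfy $\tau_j\le C/R$ and $\tau_{j+1}\ge c>0$.
\item Suppose that $v=v_R$ satisfies $\int\gamma|\nabla v|^2=O(1)$ and $\int\gamma v^2=O(R)$. Then $v$ is bounded in $H^1(B)$, the averages $\langle v\rangle_i$ are bounded, and $v(\cdot,s_i)-\langle v\rangle_i\to0$ in $L^2(S)$. For two such families $v,v'$,
\[
R^{-1}\int\gamma vv'=\sum_i\theta_i\langle v\rangle_i\langle v'\rangle_i+O(1/R).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\begin{gather*}
\int_{\Sigma_i}|v-\langle v\rangle_i|^2\le C\int_{\Sigma_i}|\nabla v|^2,\qquad
R^2\int_{\Sigma_i}|v-v(\cdot,s_i)|^2\le R^{-2}\int_B|\nabla v|^2,\\
\int_{B\setminus\Sigma_i}p_iv^2\le CR^{-1}\|v\|_{H^1(B)}^2 .
\end{gather*}
The first is the Poincar\'e inequality on the product of $S$ and a short interval. The second follows by integrating in $t$, and the third from the embedding $H^1\subset L^6$.

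The first two inequalities give $\|v(\cdot,s_i)-\langle v\rangle_i\|^2_{L^2(S)}\le CR^{-1}\int\gamma|\nabla v|^2$. Together with the Poincar\'e and trace inequalities on $B$, this yields $\|v\|_{H^1}\le C\mathcal N(v)$, where $\mathcal N(v)^2=\int\gamma|\nabla v|^2+\sum_i\langle v\rangle_i^2$. The first and third inequalities now give
\[
\Big|\int\gamma vv'-R\sum_i\theta_i\langle v\rangle_i\langle v'\rangle_i\Big|\le C\mathcal N(v)\mathcal N(v').
\]
Since $R\theta_i\langle v\rangle_i^2\le\int\gamma v^2$, statement (2) follows.

If all $j+1$ averages vanish, the last display gives $\int\gamma v^2\le C\int\gamma|\nabla v|^2$. Hence $\tau_{j+1}\ge c$ by the min-max principle. For the upper bound on $\tau_j$, use $j+1$ fixed cutoff functions of $t$ with disjoint supports, the $i$-th equal to one near $s_i$.
\end{proof}

\subsection{Proof of Theorem \ref{th:dead}}

We prove the following claim by induction on $j$.

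\smallskip
\emph{There are $\theta_0,\dots,\theta_j$ and, along a sequence $R\to\infty$, weights \eqref{eq:weight} on $Q\times(0,\infty)$ with nonzero Neumann eigenfunctions $v_1,\dots,v_j$, orthogonal in $L^2(\gamma)$, whose eigenvalues satisfy $0<\lambda_i\le C/R$. The function $v_i$ vanishes for $t\ge T_i$. In the window $T_i-1\le t\le T_i$, the coefficient $\gamma^\circ$ and a multiple of $v_i$ are given by Proposition \ref{pr:kill}, translated in $t$. Outside these $j$ windows $\gamma^\circ=1$.}
\smallskip

For $j=0$ take $\theta_0=1$ and $\gamma^\circ=1$. Assume the claim for $j$, and let $B=Q\times(0,s_{j+1}+L)$.

\textbf{Step 1: the weight of the new plate.} By the uniform H\"older bounds, we may assume that $\gamma^\circ$ converges uniformly to some $\gamma^\infty$ as $R\to\infty$. Let $w$ minimize $\int_B\gamma^\infty|\nabla w|^2$ subject to $w=1$ on the sieves at $s_0,\dots,s_j$ and $w=0$ on the sieve at $s_{j+1}$. By the maximum principle, $0<w<1$ off the sieves. Since $\gamma^\infty=1$ for $t>T_j=s_{j+1}-L$, Lemma \ref{le:sieve} applies around the new sieve, and $m=\bar w(s_{j+1})\in(0,1)$. Set
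\begin{equation}\label{eq:theta}
\theta_{j+1}=\frac{1-m}{m}\sum_{i=0}^j\theta_i
\end{equation}
and add $\theta_{j+1}p_{j+1}$ to $\gamma$. The functions $v_1,\dots,v_j$ vanish near the new plate, so they are eigenfunctions on $B$ for the new weight.

\textbf{Step 2: the new eigenfunction.} By Lemma \ref{le:plates}, exactly $j+2$ eigenvalues on $B$ tend to zero. So there is an eigenfunction $v$, orthogonal to $1,v_1,\dots,v_j$, with eigenvalue $0<\lambda\le C/R$. Normalize $v$ and the $v_i$ to have squared $L^2(\gamma)$ norm $R$. Along a subsequence, the vectors of plate averages of $1,v_1,\dots,v_j,v$ converge. By Lemma \ref{le:plates}(2), the limits are nonzero vectors of $\R^{j+2}$, orthogonal for the weights $\theta_i$.

The $j$ vectors coming from the $v_i$ have last entry zero and weighted sum zero. The vector $(1-m,\dots,1-m,-m)$ is therefore orthogonal to them, and by \eqref{eq:theta} it is orthogonal to $(1,\dots,1)$. Hence the vector coming from $v$ is $a(1-m,\dots,1-m,-m)$ for some $a\ne0$.

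Any weak $H^1$ limit of $v$ takes these values on the sieves. Since $\lambda\to0$, it solves the conductivity equation with coefficient $\gamma^\infty$ off the sieves, with Neumann conditions. By uniqueness,
\[
v\rightharpoonup a(w-m)\quad\text{in }H^1(B).
\]

\textbf{Step 3: extinction.} Put $b=s_{j+1}+L$. For $s_{j+1}+1\le t\le b$ we have $\gamma=1$. There the Fourier coefficient of $v$ at $\omega\ne0$ is a multiple of $\cosh(\sqrt{|\omega|^2-\lambda}\,(b-t))$, and $\bar v=\bar v(b)\cos(\sqrt\lambda\,(b-t))$.

The traces at $t=s_{j+1}+1$ converge in $L^2(Q)$, and $t_\circ\ge4$. So the Cauchy data of $v$ at $t=s_{j+1}+t_\circ=T_{j+1}-1$ converge in $\|\cdot\|_1$ to those of $a(w-m)$. The latter function has mean zero behind the new sieve. Hence $\bar v(b)\to0$, and
\[
\lambda^{-1}|\bar v_t|\le L|\bar v(b)|\to0 .
\]
By Lemma \ref{le:sieve}, the data of $v/(aA)$ at $t=T_{j+1}-1$ satisfy \eqref{eq:data}, with $\tau=\lambda$, for large $R$.

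Apply Proposition \ref{pr:kill} in the window $[T_{j+1}-1,T_{j+1}]$ and redefine $\gamma^\circ$ there accordingly. Let $v_{j+1}$ equal $v$ before the window, $aA$ times the new solution in it, and zero after it. The Cauchy data match, so $v_{j+1}$ is an eigenfunction with eigenvalue $\lambda$. Nothing has changed in $\{t\le T_j\}$, where $v_1,\dots,v_j$ are supported. They therefore remain eigenfunctions and are orthogonal to $v_{j+1}$. This proves the claim.

\textbf{Step 4: conclusion.} Take $j=k$, $T=T_k$, and $\rho_*$ proportional to $\sqrt\gamma$ on $Q\times(0,\ell)$. By \eqref{eq:mass}, $\int_{\{t<T\}}\sqrt\gamma$ is bounded independently of $R$, while $\gamma=1$ on $Z$. So we can fix $\ell$ such that $\nu_*(Z)>1-\kappa$ for all large $R$.

On this box Lemma \ref{le:plates} gives $\tau_{k+1}\ge c$, while $0<\lambda_i\le C/R$. For large $R$ it follows that $v_1,\dots,v_k$ span $E$ and that $\tau_{k+1}>\Gamma\tau_k$. For $d>3$, take the product with $(0,\pi)^{d-3}$ and let $\gamma$ be independent of the new variables. All the additional eigenvalues are at least one, so the same conclusion holds for large $R$. \qed

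\section{Perturbations realizing arbitrary partitions}\label{s:any}

We keep $\gamma$ and $v_1,\dots,v_k$ from the last section, now normalized in $L^2(\gamma)$. The construction has two further properties.
\begin{itemize}
\item[(P1)] For each $i$ there is a slab $J_i=\{a_i<t<b_i\}$, to the left of $Z$, on which $\gamma=1$, $v_i$ is a pure mode of frequency $N$ in $x$, and $v_1=\dots=v_{i-1}=0$.
\item[(P2)] The weight $\gamma$ is locally Lipschitz outside $k$ hyperplanes $\{t=t_i^*\}$. It equals one immediately to the right of each of them, and on $Z$.
\end{itemize}

\begin{lemma}\label{le:runge}
Let $Y\subset Z$ be a finite union of disjoint closed balls, and let $w(h)$ be as in Lemma \ref{le:pert}. Suppose that $F=(F_1,\dots,F_k)$ satisfies $(\Delta+\lambda_i)F_i=0$ in a neighborhood of $Y$. Then $F$ is in the closure of $\{w(h):h\in C_c^\infty(D)\}$ in $L^2(Y;\R^k)$.
\end{lemma}

\begin{proof}
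Let $f\in L^2(Y;\R^k)$ be orthogonal to every $w(h)$. We must show that it is orthogonal to $F$. The functions in $E$ vanish on $Y$, and $\lambda_i$ is not an eigenvalue on $E^\perp$. So there is $\varphi_i\in H^1(D)$, orthogonal to $E$, such that
\begin{equation}\label{eq:adj}
\int\gamma(\nabla\varphi_i\cdot\nabla\zeta-\lambda_i\varphi_i\zeta)=\int_Yf_i\zeta\qquad\text{for all }\zeta\in H^1(D).
\end{equation}
Take $\zeta=w_i(h)$, sum over $i$, and use \eqref{eq:first}. Since $h$ is arbitrary,
\begin{equation}\label{eq:sum}
\sum_{i=1}^k(\nabla v_i\cdot\nabla\varphi_i-\lambda_iv_i\varphi_i)=0\quad\text{a.e. in }D .
\end{equation}
We show by downward induction on $i$ that $\varphi_i=0$ outside $Y$. Suppose that this holds for all larger indices.

\textbf{Step 1: $\varphi_i=0$ on $J_i$.} By (P1) and the induction hypothesis, only the $i$-th term of \eqref{eq:sum} remains on $J_i$. Thus $\dv(\varphi_i\nabla v_i)=0$ there, and also $(\Delta+\lambda_i)\varphi_i=0$. Integrating by parts,
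\[
\int_{J_i}\varphi_i\big((\Delta+\lambda_i)\psi+\nabla v_i\cdot\nabla g\big)=0
\]
for all smooth, even, periodic $\psi,g$ that are compactly supported in $a_i<t<b_i$.

After rescaling by $N$, the identities in the proof of Lemma \ref{le:lin} show that the bracket can be any Fourier mode of the cross-section times any test function of $t$. The constant mode is included because $\lambda_i>0$. If $d>3$, the same identities hold with $\cos\eta y$ replaced by a product of cosines and $\eta^2$ by the sum of their squared frequencies. Hence $\varphi_i=0$ on $J_i$.

\textbf{Step 2: $\varphi_i=0$ to the right of $J_i$, outside $Y$.} Unique continuation for Lipschitz coefficients carries the vanishing up to the next hyperplane in (P2). Since $\varphi_i$ vanishes immediately to the left of that hyperplane, we may replace $\gamma$ by one there. Then $\varphi_i$ solves an equation with constant coefficients across the hyperplane, and so vanishes just beyond it. Repeat this at each later hyperplane, and finally use that $Z\setminus Y$ is connected.

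\textbf{Step 3: $\varphi_i=0$ to the left of $J_i$.} By Step 1 and \eqref{eq:adj}, the function $\varphi_i\mathbf 1_{\{t<a_i\}}$ belongs to $H^1(D)$ and solves \eqref{eq:eig} with $\tau=\lambda_i$. So it lies in $E$. By Step 2 it differs from $\varphi_i$ only on $Y$, where $E$ vanishes. It is therefore also orthogonal to $E$, and must be zero. This completes the induction.

Finally, take in \eqref{eq:adj} a function $\zeta$ equal to $F_i$ near $Y$. Since $\varphi_i$ is supported in $Y$, we obtain $\int_Yf_iF_i=-\int\varphi_i(\Delta+\lambda_i)F_i=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:any}]
Use the construction of Section \ref{s:dead} with $\kappa'=\kappa/(100q)$ in place of $\kappa$.

(1) By the theorems of Lusin and Vitali, $\Psi$ is a limit in measure of functions equal to a constant unit vector $e_B$ on each of finitely many small disjoint closed balls $B\subset Z$, which cover nearly all of $Z$. If $t_B$ is the last coordinate of the center of $B$, the vector with components $e_{B,i}\cos(\sqrt{\lambda_i}\,(t-t_B))$ is uniformly close to $e_B$ on $B$. By Lemma \ref{le:runge} we can thus choose $h$ so that $w(h)$ is as close to $\Psi$ in measure on $Z$ as we wish.

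Since $V=0$ on $Z$, Lemma \ref{le:pert} gives $U_s/s\to w(h)$ in $L^2(Z)$ as $s\downarrow0$. Fix a small $s>0$. Extend $\gamma+sh$ by reflection and mollify it. The mollifications converge in $C^{0,\alpha}$ for every $\alpha<1/2$, and by Lemma \ref{le:pert}(1) they have bases converging to $U_s$. Their square roots, normalized, are smooth densities. For these, a positive multiple of $U$ is close to the unit vector field $\Psi$ in measure on $Z$, and hence so is $U/|U|$. A diagonal argument gives the sequence $\rho_j$. The strict inequality $\tau_{k+1}>\Gamma\tau_k$ persists by continuity.

(2) Choose unit vectors $e_1,\dots,e_q\in\R^k$ that form a regular simplex centered at the origin. This is possible because $q\le k+1$, and their mutual distances exceed $\sqrt2$. After changing $A$ on a set of $\nu_*$-measure at most $65q\kappa'$, we may assume that $\nu_*(A_i\cap Z)\ge65\kappa'$ for every $i$. Apply (1) with $\Psi=e_i$ on $A_i\cap Z$. Then
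\begin{equation}\label{eq:small}
\min\cE_{\rho_j}\le\cE_{\rho_j}(A)\le4\kappa'+o(1).
\end{equation}

If no center lay within $1/4$ of some $e_i$, the cost would be at least $65\kappa'/16-o(1)$, contradicting \eqref{eq:small}. So for large $j$ every minimizer has exactly one center within $1/4$ of each $e_i$, and no other centers. A minimizer assigns almost every point to a nearest center. Points where $|\Phi_{\rho_j}-e_i|<1/4$ are therefore assigned to the center near $e_i$. Hence, uniformly over the minimizers $G$,
\begin{equation}\label{eq:close}
d_{\nu_*}(G,A)\le\kappa'+o(1).
\end{equation}
Adding the error $65q\kappa'$ and discarding finitely many $j$ gives the result.
\end{proof}

\section{The threshold for uniform consistency}\label{s:minimax}

\subsection{Proof of the lower bound}

Let $\sigma\in(0,1/(100q))$ be small, and take $D$, $Z$ and $\rho_*$ as in the preceding proof with $\kappa'=\sigma$. Choose $M$ larger than $1$, $\|\rho_*\|_{C^{0,\alpha}}$ and $\max(1/\rho_*)$. These choices do not depend on $n$. Below, $C$ denotes absolute constants.

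Fix an integer $H\ge q^4/\sigma^2$. Since $\nu_*$ has no atoms, there are partitions $A^1,\dots,A^H$, independent under $\nu_*$, each consisting of $q$ sets of measure $1/q$. For a partition $G$ put
\[
\Delta_m(G)=\sum_{i,j=1}^q\Big|\nu_*(G_j\cap A_i^m)-\frac1q\nu_*(G_j)\Big|\le2 .
\]
For fixed $i$ the functions $\mathbf 1_{A_i^m}-1/q$, $m=1,\dots,H$, are orthogonal in $L^2(\nu_*)$ and have norm at most one. The Bessel and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:bessel}
\frac1H\sum_{m=1}^H\Delta_m(G)\le\frac{q^2}{\sqrt H}\le\sigma\qquad\text{for every }G .
\end{equation}

By the definition of $\Delta_m$ we have $d_{\nu_*}(G,A^m)\ge1-1/q-\Delta_m(G)$. Let $\Psi^m=e_i$ on $A_i^m$. Since $\sum_ie_i=0$, the cost of $G$ for the pair $(\Psi^m,\rho_*)$ is
\[
1-\sum_j\frac1{\nu_*(G_j)}\Big|\int_{G_j}\Psi^m\,d\nu_*\Big|^2\ge1-\sum_j\Big|\int_{G_j}\Psi^m\,d\nu_*\Big|\ge1-\Delta_m(G),
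\]
where null sets $G_j$ are omitted.

Now fix $n$. By Theorem \ref{th:any}(1), \eqref{eq:small} and \eqref{eq:close}, there are densities $\rho^m\in\cP$ such that
\[
\|\rho^m-\rho_*\|_{L^1}\le\frac\sigma n,\qquad\int_D|\Phi_{\rho^m}-\Psi^m|\,d\nu_*\le3\sigma,\qquad\min\cE_{\rho^m}\le5\sigma,
\]
and whose spectral clusterings are all within $2\sigma$ of $A^m$ for $d_{\nu_*}$.

Given an estimator, \eqref{eq:bessel} provides an $m$ with $\mathbb E_{\rho_*}\Delta_m(\widehat G_n)\le\sigma$. The laws of the sample under $\rho_*$ and $\rho^m$ differ by at most $\sigma$ in total variation, so $\mathbb E_{\rho^m}\Delta_m(\widehat G_n)\le3\sigma$. For $\rho=\rho^m$, the two lower bounds above, together with \eqref{eq:stab} and the triangle inequality, give
\[
\mathbb E\,\cE_\rho(\widehat G_n)\ge1-C\sigma,\qquad\mathbb E\inf_Gd_\nu(\widehat G_n,G)\ge1-\frac1q-C\sigma .
\]
Taking $\sigma$ small in terms of $\kappa$ proves statement (1) of Theorem \ref{th:minimax}. \qed

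\subsection{Proof of the upper bound}

The closure $\overline\cP$ of $\cP$ in $C(\overline D)$ is compact. Its members are positive $C^{0,\alpha}$ densities with $\tau_{k+1}\ge\Gamma\tau_k$, and by Proposition \ref{pr:null} their embeddings are nonzero almost everywhere. Suppose that $\rho_j\to\rho$ in $\overline\cP$. Lemma \ref{le:pert}(1) then shows that $\Phi_{\rho_j}\to\Phi_\rho$ in measure, for suitable bases. By \eqref{eq:stab},
\[
\mathcal D(\rho_j,\rho):=\sup_G|\cE_{\rho_j}(G)-\cE_\rho(G)|\to0 .
\]
By compactness, $\mathcal D(\rho',\rho)$ tends to zero with the Wasserstein distance $W_1(\nu',\nu)$, uniformly on $\overline\cP$.

Choose a finite $1/n$-net of $\cP$ for $W_1$. Let $\widehat\rho_n$ be an element of the net closest to the empirical measure $\nu_n$, and let $\widehat G_n$ be a spectral clustering of $\widehat\rho_n$. Then $W_1(\widehat\nu_n,\nu)\le2W_1(\nu_n,\nu)+1/n$. Since $D$ is bounded, the right side tends to zero in mean, uniformly in $\nu$. Finally,
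\[
0\le\cE_\rho(\widehat G_n)-\min\cE_\rho\le2\mathcal D(\widehat\rho_n,\rho)\le2 .
\]
Statement (2) of Theorem \ref{th:minimax} follows. \qed

\begin{thebibliography}{99}

\bibitem{ACU} F. Alabau-Boussouira, P. Cannarsa and C. Urbani, \emph{Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control}, NoDEA 29 (2022).

\bibitem{Ale} G. Alessandrini, \emph{Strong unique continuation for general elliptic equations in 2D}, J. Math. Anal. Appl. 386 (2012).

\bibitem{AV} S. Armstrong and R. Venkatraman, \emph{Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds}, arXiv:2312.08149.

\bibitem{Half} \emph{Boundary measurements and unique continuation for scalar H\"older conductivities}, preprint, arXiv:2612.10207.

\bibitem{CGT} J. Calder and N. Garc\'ia Trillos, \emph{Improved spectral convergence rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs}, Appl. Comput. Harmon. Anal. 60 (2022).

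\bibitem{CdV} Y. Colin de Verdi\`ere, \emph{Construction de laplaciens dont une partie finie du spectre est donn\'ee}, Ann. Sci. \'Ecole Norm. Sup. 20 (1987).

\bibitem{FG} D. G. de Figueiredo and J.-P. Gossez, \emph{Strict monotonicity of eigenvalues and unique continuation}, Comm. Partial Differential Equations 17 (1992).

\bibitem{Div} V. Divol, \emph{Spectral stability of empirical metric-measure Laplacians}, arXiv:2608.23150.

\bibitem{Fie} M. Fiedler, \emph{A property of eigenvectors of nonnegative symmetric matrices and its application to graph theory}, Czechoslovak Math. J. 25 (1975).

\bibitem{Fil} N. Filonov, \emph{Second-order elliptic equation of divergence form having a compactly supported solution}, J. Math. Sci. 106 (2001).

\bibitem{GGHS} N. Garc\'ia Trillos, M. Gerlach, M. Hein and D. Slep\v{c}ev, \emph{Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace--Beltrami operator}, Found. Comput. Math. 20 (2020).

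\bibitem{GHH} N. Garc\'ia Trillos, F. Hoffmann and B. Hosseini, \emph{Geometric structure of graph Laplacian embeddings}, J. Mach. Learn. Res. 22 (2021).

\bibitem{GLV} N. Garc\'ia Trillos, C. Li and R. Venkatraman, \emph{Minimax rates for the estimation of eigenpairs of weighted Laplace--Beltrami operators on manifolds}, preprint, 2025.

\bibitem{GTS} N. Garc\'ia Trillos and D. Slep\v{c}ev, \emph{A variational approach to the consistency of spectral clustering}, Appl. Comput. Harmon. Anal. 45 (2018). Numbering refers to arXiv:1508.01928.

\bibitem{GL} N. Garofalo and F.-H. Lin, \emph{Unique continuation for elliptic operators: a geometric-variational approach}, Comm. Pure Appl. Math. 40 (1987).

\bibitem{Gro} M. Gromov, \emph{Partial Differential Relations}, Springer, 1986.

\bibitem{Jez} C. Jeznach, \emph{Elliptic unique continuation below the Lipschitz threshold}, arXiv:2507.23614.

\bibitem{Lax} P. D. Lax, \emph{A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations}, Comm. Pure Appl. Math. 9 (1956).

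\bibitem{LR} G. Lebeau and L. Robbiano, \emph{Contr\^ole exact de l'\'equation de la chaleur}, Comm. Partial Differential Equations 20 (1995).

\bibitem{Man} N. Mandache, \emph{On a counterexample concerning unique continuation for elliptic equations in divergence form}, Math. Phys. Anal. Geom. 1 (1998).

\bibitem{Mil} K. Miller, \emph{Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with H\"older continuous coefficients}, Arch. Rational Mech. Anal. 54 (1974).

\bibitem{NJW} A. Y. Ng, M. I. Jordan and Y. Weiss, \emph{On spectral clustering: analysis and an algorithm}, Adv. Neural Inf. Process. Syst. 14 (2001).

\bibitem{Pli} A. Pli\'s, \emph{On non-uniqueness in Cauchy problem for an elliptic second order differential equation}, Bull. Acad. Polon. Sci. 11 (1963).

\bibitem{SWY} G. Schiebinger, M. J. Wainwright and B. Yu, \emph{The geometry of kernelized spectral clustering}, Ann. Statist. 43 (2015).

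\bibitem{SM} J. Shi and J. Malik, \emph{Normalized cuts and image segmentation}, IEEE Trans. Pattern Anal. Mach. Intell. 22 (2000).

\end{thebibliography}

\end{document}
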